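\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lop}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Just-in-Time Relaying Is Age-Optimal in Zero-Delay Line Networks with Finite Batteries and Independent Poisson Energy Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that sends status updates to a destination over a line of relays. Every transmitting node has a finite battery, recharged one unit at a time by its own independent Poisson process. Transmissions are instantaneous and error-free, and a controller observes all batteries causally. With infinite batteries, it is known that updates should be sent {\it just in time}, so that the network acts as one combined node. The argument for this fails with finite batteries, since parking an update at a relay makes room for energy that would otherwise overflow. We prove that the conclusion nevertheless holds exactly. For any number of hops, battery sizes and harvesting rates, a just-in-time threshold policy minimizes the average age of information among all online policies, including those that store, pipeline or discard updates. The same holds for discounted age, and for continuous, strictly increasing, unbounded age penalties of polynomial growth. We first show that the value function of the combined node is submodular, and then use it to build a potential function for the whole network. For unit batteries, the minimum age is the root of one explicit equation.
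\end{abstract}

\section{Introduction}

A source monitors a physical phenomenon and reports to a destination through a chain of relays. All transmitting nodes live on harvested energy, which they keep in batteries of finite size. The goal is to keep the {\it age of information} \cite{kaul} small, where the age is the time since the freshest delivered update was generated. We ask whether an update should ever wait inside such a network.

The single-hop problem is well understood. Age minimization with harvested energy was introduced in \cite{yates,elif}. For Poisson energy arrivals and zero service times, \cite{wu} finds optimal online policies for unit and infinite batteries, and \cite{arafa_finite,bacinoglu} show that for any finite battery it is optimal to update when the age exceeds a battery-dependent threshold. Reference \cite{bacinoglu} also treats nonlinear penalties, and shows that the penalty at the smallest threshold equals the optimal cost.

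In relay networks, \cite{bedewy} establishes optimality properties of serving the freshest packet first when there are no energy constraints. Reference \cite{varan} shows that a relay needs no data buffer in certain offline throughput problems, and \cite{drl} applies reinforcement learning to age minimization with finite energy buffers at the relays.

The closest works are those of Arafa and Ulukus \cite{source,journal}. For two hops with infinite batteries and fixed service times, they show that the source should transmit just in time for the relay to forward, first offline \cite{source} and then online \cite{journal}, and they observe that the principle extends to more hops. The network then reduces to one combined node. The underlying argument is that postponing a transmission of the source makes the update fresher and costs nothing.

With finite batteries, postponing does cost something, because a full node loses the energy it harvests while it waits. By sending early, it can use the next relay's data buffer as extra storage. A controller can also watch which nodes recharge, and only then decide whether to finish delivering the parked update or to replace it. The gain can be real: in Section~\ref{sec_ex} we give periodic energy arrivals for which every just-in-time policy is worse than store-and-forward by a factor of nearly $4/3$.

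We show that under independent Poisson arrivals and zero service times, which is the model of \cite{wu,bacinoglu} placed at every node of a line, no online policy gains anything in this way. A just-in-time threshold policy is exactly optimal for every number of hops, all finite battery sizes and all rates (Theorem~\ref{thm_main}). To our knowledge, this was not known even for two hops with unit batteries. For non-zero service times we obtain bounds, and an exact value when service times are short and a limited lookahead is available (Corollary~\ref{cor_delay}).

We first solve the problem of the combined node, whose energy state is a vector. That part adapts known methods: lattice arguments in the style of Topkis \cite{topkis}, and optimal stopping followed by a vanishing discount as in \cite{bacinoglu}. We then prove the converse for the network, which is the main contribution. It rests on a potential function that refunds the energy spent on undelivered updates, and offsets the refunds by a reserve driven by fictitious energy arrivals that the controller cannot observe.

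\section{System Model and Problem Formulation}

Node $1$ is the source, nodes $2,\dots,M$ are relays, and node $M+1$ is the destination. Node $v\leq M$ transmits to node $v+1$ and has a battery of $B_v\geq1$ units, where $B_v$ is a finite integer. Energy units reach the nodes according to independent Poisson processes of rates $\lambda_v>0$. A unit that finds a full battery is lost.

A transmission consumes one unit, takes no time, and always succeeds. The source can take a fresh measurement whenever it transmits. A relay can transmit any packet it has received. Several transmissions may be carried out in sequence at one instant, after the energy arrival at that instant, if there is one. The age is $a(t)\triangleq t-U(t)$, where $U(t)$ is the largest time stamp at the destination.

We write $x=(x_1,\dots,x_M)$ for the battery levels and $B=(B_1,\dots,B_M)$. The indicator vector of a set of nodes $A$ is $\one_A$, the all-ones vector is $\one$, and $e_v\triangleq\one_{\{v\}}$. Inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise. Node $v$ is {\it full in} $x$ if $x_v=B_v$. The system starts from an arbitrary age and battery vector $(a,x)$, with no packets at the relays.

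A policy is {\it online} if its actions up to time $t$ depend only on the energy arrivals at all nodes up to time $t$ and on an independent random seed. The penalty $f:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing, unbounded, and bounded above by a polynomial. The main case is $f(a)=a$. We consider the discounted problem, for $\alpha>0$, and the long term average problem:
\begin{align}
\min_{\pi\text{ online}}\quad J_\alpha(\pi)&\triangleq\E\int_0^\infty e^{-\alpha t}f(a(t))\,dt, \label{opt_disc}\\
\min_{\pi\text{ online}}\quad J(\pi)&\triangleq\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(a(t))\,dt. \label{opt_avg}
\end{align}

One simplification is free. Given any policy, keep its transmission times and let each transmission carry the freshest packet available to its sender. By induction along the line, this makes no node's information older. Next, for $v=2,\dots,M$ in turn, cancel each transmission of relay $v$ for which it has no newly received packet. This changes no time stamp and lowers no battery. We may therefore assume that {\it each relay holds at most one waiting packet, which leaves when the relay transmits and is discarded when a newer packet arrives}. A packet may still wait for any length of time, and all relays may hold packets at once.

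\begin{definition}
A policy is {\it just-in-time} if it only makes complete updates, in which nodes $1,\dots,M$ transmit in turn at one instant. Such an update requires $x\geq\one$ and takes $(a,x)$ to $(0,x-\one)$. A {\it threshold policy} is a just-in-time policy that updates whenever $a\geq\tau(x)$, where $\tau(x)$ is finite if $x\geq\one$ and infinite otherwise.
\end{definition}

\section{Solution Building Block: The Combined Node}

Fix $\alpha>0$, and let $V(a,x)$ be the infimum of $J_\alpha$ over just-in-time online policies started from $(a,x)$. Comparing with the policy that never updates shows that $V$ is bounded by a polynomial in $a$.

\subsection{Structure of the Value Function}

\begin{lemma}\label{lem_sub}
$V$ is non-decreasing in $a$, non-increasing in $x$, and submodular:
\begin{align}
V(a\vee a',x\vee x')+V(a\wedge a',x\wedge x')\leq V(a,x)+V(a',x'). \label{eq_sub}
\end{align}
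\end{lemma}

\begin{Proof}
Describe a just-in-time policy by its update times $t_1\leq t_2\leq\cdots$, with $t_0=-a$, and let $N(t)$ count the updates in $[0,t]$. Let $C_v(t)$ be $x_v$ plus the number of units accepted by node $v$ up to time $t$. An arrival at node $v$ at time $t$ acts as
\begin{align}
C_v\leftarrow\min\{C_v+1,\ N(t^-)+B_v\}, \label{eq_C}
\end{align}
and the policy is feasible if and only if $N(t)\leq C_v(t)$ for all $t$ and $v$. Thus a feasible policy stays feasible when $x$ grows, and its cost does not rise when $a$ falls. This gives the two monotonicity claims.

Now run two policies $N$ and $N'$ from $(a,x)$ and $(a',x')$ on the same arrivals. Run $N^+\triangleq N\vee N'$ from $(a\vee a',x\vee x')$, and $N^-\triangleq N\wedge N'$ from $(a\wedge a',x\wedge x')$. Both are online. The right side of (\ref{eq_C}) is non-decreasing in $(C_v,N)$ and commutes with minima. By induction over the arrivals, $C_v^+\geq C_v\vee C_v'$ and $C_v^-=C_v\wedge C_v'$, so both new policies are feasible.

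Their update times are $t_k^+=t_k\wedge t_k'$ and $t_k^-=t_k\vee t_k'$, for $k\geq0$. If $N(t)=N'(t)$, the two new ages at time $t$ are the two old ages in some order. If $N(t)>N'(t)$, the age under $N^+$ equals that under $N$, and the age under $N^-$ is at most that under $N'$. The remaining case is symmetric. Hence the sum of the two penalties never increases, and (\ref{eq_sub}) follows.
\end{Proof}

We use two consequences of (\ref{eq_sub}). First, age is more costly when energy is scarce:
\begin{align}
V(a',x)-V(a,x)\ \text{ is non-increasing in }x,\qquad a\leq a'. \label{eq_age}
\end{align}
Second, the energy of a node is worth more when the other nodes have more. If $x\leq x'$ agree on a set $A$, and $x\geq\one_A$, then
\begin{align}
V(a,x-\one_A)-V(a,x)\leq V(a,x'-\one_A)-V(a,x'). \label{eq_comp}
\end{align}

Define the operator $\Lop$, which describes waiting, and the slack $s$ by
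\begin{align}
\Lop\varphi(a,x)&\triangleq\partial_a\varphi(a,x)+\sum_{v:\,x_v<B_v}\lambda_v\left[\varphi(a,x+e_v)-\varphi(a,x)\right]-\alpha\varphi(a,x),\\
s(a,x)&\triangleq f(a)+\Lop V(a,x).
\end{align}

\begin{lemma}\label{lem_thr}
$V$ is continuously differentiable in $a$, and is attained by a threshold policy whose thresholds $\tau(x)$ are non-increasing in $x$. Moreover:
\begin{enumerate}
\item $s$ is non-negative and non-decreasing in $a$, and $s(a,x)=0$ for $a<\tau(x)$.
\item For $x\geq\one$, $V(a,x)\leq V(0,x-\one)$, with equality for $a\geq\tau(x)$.
\item The smallest threshold $\sigma\triangleq\tau(B)$ is positive, and $f(\sigma)=\alpha V(0,B-\one)$.
\end{enumerate}
\end{lemma}

\begin{Proof}
Fix $x$ and put $\beta\triangleq\alpha+\sum_v\lambda_v$ and $g(a)\triangleq f(a)+\sum_v\lambda_vV(a,x+e_v)$, both sums being over the nodes that are not full in $x$. Until the first accepted arrival, the only choice is how long to wait. Conditioning on that arrival gives the usual dynamic programming equation (see, e.g., \cite{davis})
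\begin{align}
V(a,x)=\inf_{0\leq r\leq\infty}\left\{\int_0^re^{-\beta t}g(a+t)\,dt+e^{-\beta r}V(0,x-\one)\right\}, \label{eq_dp}
\end{align}
where $r=\infty$ is forced, and the last term is absent, if $x$ has a zero entry.

We argue by downward induction on $x$, starting at $B$. We may thus assume that $g$ is continuous. It is strictly increasing and unbounded by Lemma~\ref{lem_sub}. For $x\geq\one$, the derivative in $r$ of the expression in braces is $e^{-\beta r}[g(a+r)-\beta V(0,x-\one)]$. So the best choice is $r=(\tau(x)-a)^+$, where
\begin{align}
\tau(x)\triangleq\min\{a\geq0:\ g(a)\geq\beta V(0,x-\one)\}. \label{eq_tau}
\end{align}
This proves part 2. For any $x$ and $a<\tau(x)$, we get $V(a,x)=\int_0^\infty e^{-\beta t}g((a+t)\wedge\tau(x))\,dt$. Hence $\partial_aV=\beta V-g>0$ there, and this derivative tends to $0$ as $a$ increases to a finite $\tau(x)$. Beyond $\tau(x)$, $V$ is constant. Therefore $V$ is continuously differentiable in $a$. Also, $s=[g(a)-\beta V(0,x-\one)]^+$ if $x\geq\one$, and $s=0$ otherwise. This proves part 1.

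The non-negative function $\partial_aV(\cdot,x)$ vanishes exactly on $[\tau(x),\infty)$, and it is non-increasing in $x$ by (\ref{eq_age}). So $\tau$ is non-increasing. At $x=B$ we have $g=f$ and $\beta=\alpha$. With positive probability the source harvests nothing in $[0,1]$, and then some subinterval of length $1/(B_1+1)$ has no update. Thus $\alpha V(0,B-\one)>f(0)$, which gives part 3.

Finally, under the threshold policy, $s=0$ between updates and $V$ does not jump at updates. Dynkin's formula then shows that this policy has cost $V$.
\end{Proof}

\subsection{Pricing the Energy of Full Nodes}

A node gains from an early transmission when it harvests a unit that would otherwise have overflowed. We now build a price for this gain. Let $\xi_1,\dots,\xi_M$ be independent exponential variables with rates $\lambda_v$. They are auxiliary, and unrelated to the actual arrivals. For a battery vector $w$ and a set $P$ of nodes that are full in $w$, define
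\begin{align}
Q_P(u,w)\triangleq\E\,V\!\left(u,w-\one_{P(u)}\right),\qquad P(u)\triangleq\{v\in P:\ \xi_v>u\}.
\end{align}
That is, the nodes of $P$ each give up a unit and have time $u$ to recover it, while the age grows from $0$ to $u$. The next lemma says that, up to time $\sigma$, the recovery never outweighs the aging.

\begin{lemma}\label{lem_Q}
For $0\leq u<\sigma$, we have $\Lop Q_P(u,w)=-f(u)$ and $\partial_uQ_P(u,w)\geq0$.
\end{lemma}

\begin{Proof}
Let $y\triangleq w-\one_{P(u)}$. Since node $v$ leaves $P(u)$ at rate $\lambda_v$,
\begin{align}
\partial_uQ_P(u,w)=\E\Big[\partial_aV(u,y)+\sum_{v\in P(u)}\lambda_v\big(V(u,y+e_v)-V(u,y)\big)\Big].
\end{align}
The nodes that are not full in $y$ are those of $P(u)$ together with those that are not full in $w$. Hence $\Lop Q_P(u,w)=\E\,\Lop V(u,y)$. This equals $-f(u)$, because $u<\sigma\leq\tau(y)$. Since $Q_P$ is non-increasing in $w$, it follows that
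\begin{align}
\partial_uQ_P(u,w)\geq\alpha Q_P(u,w)-f(u)\geq\alpha V(u,B)-f(u)=\partial_aV(u,B)\geq0,
\end{align}
as claimed.
\end{Proof}

\begin{definition}
A {\it list} for $w$ is a sequence $\ell=((v_1,u_1),\dots,(v_r,u_r))$ of distinct nodes that are full in $w$, with {\it clocks} $u_1\geq\dots\geq u_r\geq0$. With $P_j\triangleq\{v_1,\dots,v_j\}$, its {\it reserve} is
\begin{align}
R(\ell,w)\triangleq\sum_{j:\,u_j<\sigma}\left[Q_{P_j}(u_j,w)-Q_{P_{j-1}}(u_j,w)\right]. \label{eq_R}
\end{align}
\end{definition}

\begin{lemma}\label{lem_R}
Every term of (\ref{eq_R}) is non-negative. Furthermore:
\begin{enumerate}
\item If $w'\leq w$, and $\ell'$ is obtained from $\ell$ by deleting the nodes that are not full in $w'$, then $R(\ell',w')\leq R(\ell,w)$.
\item If $\ell$ contains all nodes that are full in $w$, and $\delta\geq0$ is at least every clock of $\ell$, then
\begin{align}
R(\ell,w)\geq V(0,w\wedge(B-\one))-V(\delta,w). \label{eq_pay}
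\end{align}
\end{enumerate}
\end{lemma}

\begin{Proof}
With $y\triangleq w-\one_{P_{j-1}(u_j)}$, the $j$th term equals
\begin{align}
e^{-\lambda_{v_j}u_j}\,\E\left[V(u_j,y-e_{v_j})-V(u_j,y)\right]\geq0.
\end{align}
Suppose $v_j$ survives in $\ell'$, and form the corresponding vector $y'$ with the same $\xi$'s. Then $y'\leq y$; in particular, at a deleted node $v$ we have $y'_v\leq B_v-1\leq y_v$. Also, $v_j$ is full in both vectors. By (\ref{eq_comp}) the term does not grow, which proves part 1.

For part 2, first let $\delta\geq\sigma$. Apply (\ref{eq_sub}) to $(\delta,w)$ and $(0,B-\one)$:
\begin{align}
V(\delta,w)-V(0,w\wedge(B-\one))&\geq V(\delta,w\vee(B-\one))-V(0,B-\one)\nonumber\\
&\geq V(\delta,B)-V(0,B-\one)=0.
\end{align}
So the right side of (\ref{eq_pay}) is non-positive. The same is true if $\ell$ is empty, since then $w\leq B-\one$.

Now let $\delta<\sigma$ and $r\geq1$. All terms are present in (\ref{eq_R}), and regrouping them gives
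\begin{align}
R(\ell,w)=Q_{P_r}(u_r,w)+\sum_{j=1}^{r-1}\left[Q_{P_j}(u_j,w)-Q_{P_j}(u_{j+1},w)\right]-V(u_1,w).
\end{align}
By Lemma~\ref{lem_Q}, each bracket is non-negative and $Q_{P_r}(u_r,w)\geq Q_{P_r}(0,w)=V(0,w\wedge(B-\one))$. Since $V(u_1,w)\leq V(\delta,w)$, we obtain (\ref{eq_pay}).
\end{Proof}

\section{Multi-Hop Network: Solution of Problems (\ref{opt_disc}) and (\ref{opt_avg})}

We now return to arbitrary online policies.

\begin{theorem}\label{thm_main}
Consider the model of Section II, with independent Poisson unit energy arrivals, zero service times, and any $M$, $B$ and $\lambda_1,\dots,\lambda_M$.
\begin{enumerate}
\item For every $\alpha>0$, every online policy $\pi$ started from $(a,x)$ has $J_\alpha(\pi)\geq V(a,x)$. Hence the just-in-time threshold policy of Lemma~\ref{lem_thr} solves problem (\ref{opt_disc}).
\item Problem (\ref{opt_avg}) is solved by a just-in-time threshold policy with non-increasing thresholds $\tau(x)$. Its optimal value is $\rho=f(\tau(B))$, for every initial $(a,x)$.
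\end{enumerate}
\end{theorem}

To prove part 1, we extend $V$ to a potential $W$ on states with waiting packets. We show that no transmission decreases $W$, and that between transmissions the discounted potential falls, in expectation, no faster than penalty is paid.

\subsection{The Potential}

Number the waiting packets $1,\dots,n$ from oldest to newest. Let $\delta_k$ be the age of packet $k$, and put $\delta_0\triangleq a$ and $\delta_{n+1}\triangleq0$, so that $\delta_0\geq\delta_1\geq\dots\geq\delta_{n+1}$. Let $S_k$ be the set of nodes that have transmitted packet $k$. Older packets are further down the line, so $S_1\supset\dots\supset S_n$. For $1\leq k\leq n+1$, define
\begin{align}
z^k\triangleq x+\sum_{l=k}^n\one_{S_l},\qquad
w^k_v\triangleq\begin{cases}B_v,&z^k_v\geq B_v,\\ \min\{z^1_v,B_v-1\},&\text{otherwise.}\end{cases} \label{eq_w}
\end{align}
Thus $z^k$ is the battery vector after refunding the energy spent on packets $k,\dots,n$, and it may exceed $B$. Each $w^k$ is a valid battery vector and a non-decreasing function of $(z^1,z^k)$. We have
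\begin{align}
z^1\wedge B=w^1\geq w^2\geq\dots\geq w^{n+1}\geq w^1\wedge(B-\one). \label{eq_order}
\end{align}

Packet $k$ carries a list $\ell_k$ for $w^k$, made of the nodes of
\begin{align}
A_k\triangleq\{v\in S_k:\ z^k_v\geq B_v\}.
\end{align}
They are listed in the order in which they last entered $A_k$, and the clock of each is the time since that entry. All these clocks are at most $\delta_k$. We note that
\begin{align}
w^k-\one_{A_k}\leq w^{n+1}. \label{eq_below}
\end{align}
By (\ref{eq_order}), this needs checking only at a node $v\notin A_k$ that is full in $w^k$. Such a node is not in $S_k$, so $z^{n+1}_v=z^k_v$ and it is full in $w^{n+1}$ as well.

The potential is
\begin{align}
W\triangleq\Phi-\sum_{k=1}^nR(\ell_k,w^k),\qquad
\Phi\triangleq V(0,w^{n+1})+\sum_{k=1}^{n+1}\left[V(\delta_{k-1},w^k)-V(\delta_k,w^k)\right]. \label{eq_W}
\end{align}
With no waiting packets, $W=V(a,x)$. By (\ref{eq_age}), each bracket in $\Phi$ is non-increasing in its vector $w^k$.

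It is convenient to regard (\ref{eq_W}) as a function of the ages, the vectors $w^k$ and the lists $\ell_k$, whether or not they come from a network state. The following operation is the only way in which a list will grow.

\begin{lemma}\label{lem_open}
Let $1\leq k\leq n$. Suppose that node $v$ is full in all of $w^1,\dots,w^{n+1}$ and appears in none of $\ell_k,\dots,\ell_n$. Append $(v,0)$ to $\ell_k$, and lower $w^l_v$ to $B_v-1$ for all $l>k$. If the result comes from a network state, then $W$ has not decreased.
\end{lemma}

\begin{Proof}
Let all symbols denote values after the operation, and put $y\triangleq w^k-\one_{A_k}$. The reserve of packet $k$ grows by $V(0,y)-V(0,y+e_v)$. No other reserve grows, by part 1 of Lemma~\ref{lem_R}. No bracket in $\Phi$ decreases, so $\Phi$ grows by at least $V(0,w^{n+1})-V(0,w^{n+1}+e_v)$. By (\ref{eq_below}), $y\leq w^{n+1}$, and both have $v$th entry $B_v-1$. By (\ref{eq_comp}), the growth of $\Phi$ is at least that of the reserve.
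\end{Proof}

\begin{lemma}\label{lem_tx}
No transmission decreases $W$.
\end{lemma}

\begin{Proof}
We split a transmission by node $v$ into up to four steps.

{\it 1) Generation.} If $v=1$, a newest packet is created with age $0$ and an empty set of senders. Its list is empty, the last vector $w^{n+1}$ is repeated, and $W$ is unchanged.

{\it 2) Discarding.} If a packet is waiting at node $v+1$, it is removed. Write
\begin{align}
\Phi=V(0,w^{n+1})+\int_0^a\partial_aV(u,w(u))\,du,
\end{align}
where $w(u)=w^k$ for $\delta_k<u<\delta_{k-1}$. The vector $w(u)$ is computed by (\ref{eq_w}) from $z^1$ and $x+\sum_{l:\,\delta_l<u}\one_{S_l}$. Removing a packet removes a refund, so it can only lower $w(u)$, $w^{n+1}$, and the vector $w^k$ of each remaining packet. Hence $\Phi$ does not decrease. Each remaining list loses exactly its nodes that are no longer full, and one non-negative reserve disappears. By Lemma~\ref{lem_R}, the total reserve does not grow.

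{\it 3) Forwarding.} Node $v$ sends its packet, say packet $k$. Before this step, $z^l_v=x_v$ for all $l\geq k$. The step lowers $x_v$ by one and adds $v$ to $S_k$. So $z^l$ is unchanged for $l\leq k$, and falls by $e_v$ for $l>k$. If $v$ was not full in $x$, no $w^l$ and no list changes. If it was full, the change is the operation of Lemma~\ref{lem_open}.

{\it 4) Delivery.} If $v=M$, the packet sent is packet $1$, and now $S_1=\{1,\dots,M\}$. Thus $w^1\geq\one$, and $\ell_1$ contains all nodes that are full in $w^1$. The packet is removed, the age becomes $\delta_1$, and $z^2=z^1-\one$ takes the place of $z^1$ in (\ref{eq_w}).

Let $G$ be the set of nodes that are not full in $w^1$. Each $w^l$ with $l\geq2$ becomes $w^l-\one_G$. The remaining lists are unchanged, so their reserves do not grow. The first bracket of $\Phi$ disappears, and the others do not decrease. The change in $W$ is therefore at least
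\begin{align}
\left[V(0,w^{n+1}-\one_G)-V(0,w^{n+1})\right]-\left[V(a,w^1)-V(\delta_1,w^1)\right]+R(\ell_1,w^1). \label{eq_del}
\end{align}
Put $y\triangleq w^1\wedge(B-\one)$. By (\ref{eq_order}), $y\leq w^{n+1}$, with equality on $G$. Also $y-\one_G=w^1-\one$. By (\ref{eq_comp}), the first bracket of (\ref{eq_del}) is at least $V(0,w^1-\one)-V(0,y)$. So (\ref{eq_del}) is at least
\begin{align}
\left[V(0,w^1-\one)-V(a,w^1)\right]+\left[R(\ell_1,w^1)+V(\delta_1,w^1)-V(0,y)\right].
\end{align}
These two brackets are non-negative by part 2 of Lemma~\ref{lem_thr} and by (\ref{eq_pay}), respectively.
\end{Proof}

Between transmissions and arrivals, $\delta_0,\dots,\delta_n$ and all clocks grow at unit rate. When a clock reaches $\sigma$, a non-negative term leaves a reserve, so $W$ can only jump up. At other times, let $\dot W$ be the derivative of $W$ along this motion. Let $W^v$ be the value of $W$ right after an energy arrival at node $v$, before any transmission.

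\begin{lemma}\label{lem_drift}
In every network state,
\begin{align}
f(a)+\dot W+\sum_{v=1}^M\lambda_v(W^v-W)-\alpha W\geq0. \label{eq_drift}
\end{align}
\end{lemma}

\begin{Proof}
Define an {\it ideal arrival} at $v$ to replace every $w^k$ by $(w^k+e_v)\wedge B$ and keep all lists. Let $\widetilde W^v$ be the resulting value of (\ref{eq_W}). We first show that $W^v\geq\widetilde W^v$.

If $x_v=B_v$, neither the actual nor the ideal arrival changes anything. Otherwise the actual arrival raises every $z^k_v$ by one. If $z^1_v\leq B_v-2$, both arrivals raise every $w^k_v$ by one and change no list.

In the remaining case, $z^1_v\geq B_v-1\geq z^{n+1}_v$, and the ideal arrival makes $v$ full in every $w^k$. The sequence $z^1_v,\dots,z^{n+1}_v$ falls in steps of $0$ or $1$, so there is a first index $k$ with $z^k_v=B_v-1$. If $k=n+1$ or $v\notin S_k$, the sequence is constant from $k$ on, and the two arrivals again coincide. If $v\in S_k$, then $z^l_v\leq B_v-2$ for $l>k$. The actual arrival puts $v$ in $A_k$ and leaves $w^l_v=B_v-1$ for $l>k$. It is thus the ideal arrival followed by the operation of Lemma~\ref{lem_open}. In all cases, $W^v\geq\widetilde W^v$.

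It now suffices to prove (\ref{eq_drift}) with $\widetilde W^v$ in place of $W^v$. The left side is then $f(a)$ plus the result of applying $\Lop$ to each term of $W$. By Lemma~\ref{lem_Q}, each term of each reserve contributes $-f(u_j)+f(u_j)=0$. For the rest, write
\begin{align}
\Phi=\sum_{k=1}^{n+1}V(\delta_{k-1},w^k)-\sum_{k=1}^nV(\delta_k,w^k)
\end{align}
and use $\Lop V=s-f$. The penalties telescope to $-f(a)$, and the left side becomes
\begin{align}
s(\delta_n,w^{n+1})+\sum_{k=1}^n\left[s(\delta_{k-1},w^k)-s(\delta_k,w^k)\right].
\end{align}
This is non-negative by part 1 of Lemma~\ref{lem_thr}.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm_main}}

{\it Part 1.} Let $W_t$ be the potential at time $t$ under an online policy $\pi$. It starts at $V(a,x)$. On $[0,T]$, there are almost surely finitely many arrivals and hence finitely many transmissions. There are at most $M$ packets at a time, and all ages and clocks are at most $a+T$, so $W$ and $\dot W$ are bounded.

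Decompose the change of $e^{-\alpha t}W_t$ into its continuous part, its jumps at arrivals, and its jumps at transmissions and clock expirations. Jumps of the last kind are non-negative, by Lemma~\ref{lem_tx} and the remark after it. Since $\pi$ is online, the jumps at arrivals have expected sum $\E\int_0^Te^{-\alpha t}\sum_v\lambda_v(W_t^v-W_t)\,dt$. Lemma~\ref{lem_drift} now gives
\begin{align}
\E\int_0^Te^{-\alpha t}f(a(t))\,dt+e^{-\alpha T}\,\E W_T\geq V(a,x).
\end{align}
Since $W_T\leq(M+1)V(a+T,0)$, which is polynomially bounded in $T$, letting $T\to\infty$ yields $J_\alpha(\pi)\geq V(a,x)$.

{\it Part 2.} We let $\alpha\to0$. Mark the dependence on $\alpha\in(0,1]$ by a subscript, and put
\begin{align}
\rho_\alpha\triangleq\alpha V_\alpha(0,B-\one)=f(\sigma_\alpha),\qquad h_\alpha\triangleq V_\alpha-V_\alpha(0,B-\one).
\end{align}
Let $Y$ be the first time by which every node $v$ has seen $B_v$ arrivals. All moments of $Y$ are finite. Waiting until $Y$ and then updating shows that
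\begin{align}
V_\alpha(a,x)\leq\E\int_0^Yf(a+t)\,dt+\E\!\left[e^{-\alpha Y}\right]V_\alpha(0,B-\one).
\end{align}
This bounds $h_\alpha$ above by a polynomial in $a$, uniformly in $\alpha$. Taking $(a,x)=(0,B-\one)$ shows that $\rho_\alpha$ is bounded, and so is $\sigma_\alpha$, because $f$ is unbounded. From below, $V_\alpha(a,x)\geq V_\alpha(0,B)\geq e^{-\alpha\sigma_\alpha}V_\alpha(0,B-\one)$, so $h_\alpha\geq-\sigma_\alpha\rho_\alpha$.

By Lemma~\ref{lem_thr}, $h_\alpha(a,x)=h_\alpha(0,x-\one)$ for $a\geq\tau_\alpha(x)$, while for $a<\tau_\alpha(x)$,
\begin{align}
f(a)+\partial_ah_\alpha(a,x)+\sum_{v:\,x_v<B_v}\lambda_v\left[h_\alpha(a,x+e_v)-h_\alpha(a,x)\right]=\rho_\alpha+\alpha h_\alpha(a,x). \label{eq_h}
\end{align}
Hence $\partial_ah_\alpha$ is bounded on compact sets, uniformly in $\alpha$. For $x\geq\one$, let $a$ increase to $\tau_\alpha(x)$ in (\ref{eq_h}). There $\partial_ah_\alpha=0$ and $h_\alpha(a,x)=h_\alpha(0,x-\one)$, so $f(\tau_\alpha(x))$, and with it $\tau_\alpha(x)$, is bounded.

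By the Arzel\`a--Ascoli theorem, along some sequence $\alpha\to0$ we have $\rho_\alpha\to\rho$, $\tau_\alpha\to\tau$, and $h_\alpha\to h$ locally uniformly. The limit $\tau$ is non-increasing, $\rho=f(\tau(B))$, and $h$ is bounded below. We have $h(a,x)=h(0,x-\one)$ for $a\geq\tau(x)$. Passing to the limit in the integrated form of (\ref{eq_h}) shows that $h$ satisfies (\ref{eq_h}), with right side $\rho$, for $a<\tau(x)$. Under the threshold policy $\tau$, Dynkin's formula therefore gives
\begin{align}
\E\int_0^Tf(a(t))\,dt=\rho T+h(a,x)-\E\,h(a(T),x(T)),
\end{align}
so this policy has $J\leq\rho$.

Conversely, the Abelian inequality for non-negative costs states that $J(\pi)\geq\limsup_{\alpha\to0}\alpha J_\alpha(\pi)$. By part 1, $\alpha J_\alpha(\pi)\geq\alpha V_\alpha(a,x)=\rho_\alpha+\alpha h_\alpha(a,x)$, which tends to $\rho$ along our sequence. So $J(\pi)\geq\rho$ for every online policy. \hfill$\blacksquare$

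\subsection{Non-Zero Service Times}

Theorem~\ref{thm_main} also bears on the setting of \cite{source,journal}. Let $M\geq2$, let hop $v$ take a fixed time $d_v$, let energy be spent when a transmission starts, and let the relays be half-duplex. Put $D_v\triangleq\sum_{i<v}d_i$ and $D\triangleq D_{M+1}$.

Call a policy {\it aligned} if, for all $t$ and $v$, the actions of node $v$ up to time $t+D_v$ depend only on a random seed and on the arrivals at each node $i$ up to time $t+D_i$. This class contains every online policy in which nodes observe downstream batteries freely, but learn about upstream nodes only from fully received packets. It also permits a lookahead: the source may see the arrivals of relay $v$ a time $D_v$ in advance.

\begin{corollary}\label{cor_delay}
Let $f(a)=a$, and let $\rho$ be the optimal value with zero service times. Every aligned policy has average age at least $\rho+D$. If $d_v+d_{v+1}\leq\rho$ for all $v<M$, an aligned just-in-time policy that uses the lookahead attains $\rho+D$. For any service times, an aligned just-in-time policy without lookahead achieves at most $\rho+2D$.
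\end{corollary}

\begin{Proof}
Move all events at node $v$ earlier by $D_v$. An aligned policy becomes an online policy with zero service times, and the shifted arrivals are still independent Poisson processes. The age $\tilde a$ of the shifted system satisfies $a(t+D)=\tilde a(t)+D$. This gives the lower bound.

Conversely, shift the optimal threshold policy forward. Its updates are at least $\tau(B)=\rho$ apart, and each one occupies relay $v+1$ for a time $d_v+d_{v+1}$. Under the stated condition it is therefore feasible, and it attains $\rho+D$.

Without lookahead, run the threshold policy on virtual batteries, but after each update freeze its clock and ignore arrivals for a time $D$. The real batteries dominate the virtual ones, so this is feasible. The virtual batteries after updates form a finite Markov chain in which $B-\one$ is reachable from every state. Let $X$ be the stationary virtual inter-update time, so that $\rho=\E X^2/(2\E X)$. The average age is $D+\E(X+D)^2/(2\E[X+D])\leq\rho+2D$.
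\end{Proof}

\section{Examples and Numerical Results}\label{sec_ex}

With unit batteries there is only one finite threshold, and Theorem~\ref{thm_main} determines it.

\begin{corollary}
Let $f(a)=a$ and $B=\one$ in the model of Section II. The minimum average age over all online policies is the unique positive root of
\begin{align}
\rho^2=2\sum_{\emptyset\neq A\subseteq\{1,\dots,M\}}(-1)^{|A|+1}\,\frac{e^{-\lambda(A)\rho}}{\lambda(A)^2},\qquad\lambda(A)\triangleq\sum_{v\in A}\lambda_v. \label{eq_unit}
\end{align}
It is attained by updating as soon as all nodes have energy and the age is at least $\rho$. For unit rates, $\rho=\frac12\ln M+O(1)$.
\end{corollary}

\begin{Proof}
By Theorem~\ref{thm_main}, the optimal threshold is $\rho$. The inter-update times are then i.i.d.\ copies of $X=\rho\vee Y$, where $Y$ is the maximum of independent exponentials with rates $\lambda_v$. The renewal identity $\rho=\E X^2/(2\E X)$ is equivalent to $\rho^2=\E[((Y-\rho)^+)^2]$. The left side increases in $\rho$ and the right side decreases, so the root is unique. Inclusion--exclusion for $\Pr(Y>y)$ gives (\ref{eq_unit}). For unit rates, $Y-\ln M$ has a bounded second moment, so $\rho=(\ln M-\rho)^++O(1)$.
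\end{Proof}

For unit rates and $M=1,2,3,4$, equation (\ref{eq_unit}) gives $\rho\approx0.901$, $1.119$, $1.260$ and $1.365$. The first is the known single-hop value \cite{wu,bacinoglu}. The second is the optimum of the two-hop network, and solves $\rho^2=4e^{-\rho}-\frac12e^{-2\rho}$.

We close with an example showing that Theorem~\ref{thm_main} does not hold for arbitrary energy arrivals. Let $M=2$, $B=(1,1)$, $f(a)=a$, and let $\epsilon>0$ be small. For each integer $m\geq1$, the source harvests at times $2m-2\epsilon$ and $2m-\epsilon$, and the relay at times $2m$ and $2m+\epsilon$. The source can send at $2m-2\epsilon$ for the relay to forward at $2m$, and the remaining two units support a complete update at $2m+1$. The average age is $\frac12+O(\epsilon)$.

A just-in-time policy makes at most one update in each arrival-free interval $I_m\triangleq(2m+\epsilon,2m+2-2\epsilon)$. Suppose it updates in both $I_m$ and $I_{m+1}$. It then makes no update in between: the relay is empty until $2m+2$, and an update in $[2m+2,2m+2+\epsilon]$ would leave the source empty throughout $I_{m+1}$. So an interval of length $4-3\epsilon$ has only two updates, and the area under the age curve on it is at least $\frac83-O(\epsilon)$. If instead one of $I_m$ and $I_{m+1}$ has no update, the area on the two is at least $3-O(\epsilon)$. Every just-in-time policy thus has average age at least $\frac23-O(\epsilon)$. In particular, unlike the infinite-battery result of \cite{source}, Theorem~\ref{thm_main} cannot be proved by rescheduling transmissions separately on each sample path.

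\section{Conclusions}

We solved the online age minimization problem for line networks with finite batteries, independent Poisson energy arrivals and zero service times. Parking an update at a relay can save energy from overflowing, but no online policy can turn that saving into a lower expected penalty. The network acts as one combined node, which updates when the age reaches a threshold that is non-increasing in every battery level. With non-zero service times, the same solution is exact among aligned policies when service times are short and lookahead is available. The exact optimum without lookahead remains open, as does the case of parallel routes, where the energy of one node can substitute for that of another and Lemma~\ref{lem_sub} no longer applies.

\end{document}
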